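# How Much Can Client Selection Help Server Momentum? Tight Round Complexity for Constant-Coefficient Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedMoS (Wang et al., INFOCOM 2023) couples momentum with client selection. It states that every unbiased selection attains the rate $\mathcal O(T^{-2/3})$ and that this rate is optimal. We determine what its architecture can attain. In each round, the server averages the updates of $M$ draws from $N$ clients and feeds the average to $k\ge1$ linear momentum buffers with constant coefficients. Losses are $L$-smooth, with gradient dissimilarity $\varsigma$, initial gap $\Delta$ and arbitrary positive weights $p_i$. When $N/M$ exceeds a constant depending on $k$ and $\epsilon$ is small, bringing the time-averaged squared gradient norm down to $\epsilon$ takes**

$$\Theta_k\bigg(\frac{L\Delta}{M\epsilon}\Big(\frac{\varsigma^2}{\epsilon}\sum_{i}p_i^{-2k}\Big)^{\frac1{2k+2}}\bigg)$$

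**rounds. The lower bound covers every selection rule, even one that is biased or knows the losses. The upper bound comes from a new unbiased rule that uses only the weights. For the Polyak server of FedMoS and a fixed population, the optimal rate is therefore $T^{-4/5}$. With any number of such buffers, random reshuffling cannot beat $T^{-3/4}$, and fresh unbiased sampling in each round cannot beat $T^{-1/2}$. The last bound refutes the guarantee stated for FedMoS.**

## I. Introduction

In *federated learning* (FL), a server can contact only a few clients per round. Since their data differ, each aggregated update carries a selection error. Momentum averages this error over time, and careful selection reduces it at the source. Wang et al. [1] argue that the two should be designed together, and propose FedMoS for this purpose. They leave a natural question: how much can such a joint design gain?

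The available evidence points to $T^{-2/3}$. This is the rate stated in [1]. It is also the best non-convex rate we know of for shuffled gradients with momentum [2], [3] and for optimized data orders [4].

Finding the actual limit raises three difficulties. First, a server can suppress chosen frequencies, and a selection rule can try to hide its error at those frequencies. A lower bound must exclude every such cooperation. Second, FedMoS gives each draw weight $1/M$, so general client weights cannot be realized by a periodic schedule. Third, selection errors must cancel to high order over time, yet stay random enough not to add up across clients.

In this paper, we resolve these difficulties for linear servers with constant coefficients. Our contributions are as follows.

- We find the round complexity of the best joint design, up to a factor depending only on the number $k\ge1$ of buffers. The result holds for all positive weights, large enough $N/M$ and small $\epsilon$.
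- We construct an unbiased *feedback selection* that attains it. With one local step, this gives the FedMoS update the rate $T^{-4/5}$.
- We prove that fresh sampling and random reshuffling are polynomially worse. In particular, Theorem 1 of [1] is false as stated.
- For cascaded momentum with one local step and a small stepsize, we extend the lower bound to every convex combination of the iterates.

## II. Preliminary and System Overview

### A. Federated Learning

Clients have losses $f_i$ and weights $0<p_1\le\dots\le p_N$ summing to one. The objective is $f=\sum_ip_if_i$. As in [1], we measure

$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2 .$$

### B. Design Space

*1) Client Selection:* In round $t$, the server picks a multiset of $M$ clients, and $w_i^t$ is the multiplicity of $i$ divided by $M$. A *selection rule* is any random process producing these multisets. It is *unbiased* if $\mathbb Ew^t=p$ for all $t$. We write $\xi^t=w^t-p$ and $q_i=Mp_i$.

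A selected client runs the local routine of [1, Algorithm 1] with any fixed parameters. This routine takes $I$ variance-reduced steps with stepsize $\eta$ and proximal coefficient $\mu$, and its first step uses the full local gradient. The client returns its displacement $x^t-x^t_{i,I}$, and $g^t$ is the $w^t$-weighted average of the displacements.

*2) Server Momentum:* A *$k$-buffer server* starts from zero buffers and runs

$$u_j^t=\sum_{l=1}^kA_{jl}u_l^{t-1}+b_jg^t,\qquad x^{t+1}=x^t-\gamma_0g^t-\sum_{j=1}^k\gamma_ju_j^{t-1}.\tag{1}$$

The real coefficients may depend on $T$ and on all problem parameters, but not on $t$. No stability or sign condition is imposed. Polyak and Nesterov momentum have $k=1$.

One special case is the *cascade*. It takes $I=\eta=1$, so that $g^t=\sum_iw_i^t\nabla f_i(x^t)$, and runs

$$u_0^t=g^t,\qquad u_j^t=\beta_ju_j^{t-1}+(1-\beta_j)u_{j-1}^t,\qquad x^{t+1}=x^t-\gamma u_k^t,\tag{2}$$

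with $\beta_j\in[0,1)$ and $\gamma>0$. For $k=1$, its iterates are those of FedMoS with one local step and stepsize $\gamma(1-\beta_1)$.

A *design* consists of a selection rule, local parameters and a server.

## III. Limits of Momentum with Client Selection

### A. Model Assumptions

**Assumption 1** (Smoothness). *Every sample loss, and hence every $f_i$, is $L$-smooth. Moreover, $f(x^0)-\inf f\le\Delta$.*

**Assumption 2** (Bounded Dissimilarity). *For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\varsigma$.*

An *instance* satisfies both assumptions, in any dimension. No bound on local gradient noise is needed: our hard instances have none, and the cascade uses full local gradients.

Throughout, $r=k+1$. The letters $c$ and $C$ denote small and large positive constants that depend only on $k$ and may change between occurrences. Define

$$\Phi=\sum_ip_i^2q_i^{-2r}=\frac1{M^2}\sum_iq_i^{-2k},\qquad \tau_\epsilon=\Big(\frac{\varsigma^2\Phi}{\epsilon}\Big)^{1/(2r)}.$$

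### B. Convergence Rate

*1) Main Results:*

**Theorem 1.** *Let $k\ge0$ and $N\ge CM$.*

*(a) Let $\epsilon\le cp_1^2\min\{L\Delta,\varsigma^2\}$. There is a strongly convex quadratic instance on which every $k$-buffer design with $\mathcal E_T\le\epsilon$ has $T\ge cL\Delta\tau_\epsilon/\epsilon$.*

*(b) Suppose $k\ge1$, or $k=0$ and $p_1\ge2^{-\sqrt N}$. Let $T\ge\tau\ge C/q_1$. Run Algorithm 1 with the cascade $\beta_j=1-1/\tau$, $\gamma=c/(L\tau)$. The selection is unbiased, and on every instance*

$$\mathcal E_T\le C\Big(\frac{L\Delta\tau}{T}+\frac{\varsigma^2\Phi}{\tau^{2r}}+\frac{\varsigma^2\log^2(2/q_1)}{M^2T}\Big).\tag{3}$$

Take $\tau=C\tau_\epsilon$ in (b). For all sufficiently small $\epsilon$, the first term of (3) dominates the third. The optimal number of rounds is then $\Theta_k(L\Delta\tau_\epsilon/\epsilon)$, which is the formula in the abstract. We make three observations.

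- For a fixed population, the optimal rate is $T^{-(2k+2)/(2k+3)}$. The exponent $2/3$ belongs to a server with no momentum. One buffer gives $4/5$, and two give $6/7$.
- Light clients matter more as $k$ grows, through $\sum_ip_i^{-2k}$.
- There is no conflict with the stochastic lower bound of [5], because (3) depends on the finite population.

**Remark:** Theorem 1 concerns the architecture (1). A server with time-varying coefficients can freeze the model for a whole pass and run gradient descent, which has rate $1/T$ for fixed $N$. Momentum spanning a whole participation cycle also removes the effect of heterogeneity [6], but its number of buffers grows with $N/M$.

*2) Extensions:* The next result shows that the usual random rules fall short.

**Theorem 2.** *On the instance of Theorem 1(a), the following hold for all $k$, all servers (1) and all local parameters.*

*(a) If $N>M$ and $\mathbb E[w^t\mid w^0,\dots,w^{t-1}]=p$ for all $t$, then*
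$$\mathcal E_T\ge\tfrac14\min\{L\Delta,\ p_1\varsigma\sqrt{L\Delta/T}\}.$$

*(b) Let the weights be uniform and $N/M\ge2$ an integer. If each pass visits the clients in a fresh uniformly random order, then*
$$\mathcal E_T\ge\tfrac15\min\{L\Delta,\ (L\Delta/T)^{3/4}(\varsigma^2/N)^{1/4}\}.$$

Part (a) applies to [1, Algorithm 2]. The instance is strongly convex and does not depend on $T$. Hence both conclusions of [1, Theorem 1] fail when the server buffer starts at zero.

One might hope to evade Theorem 1(a) by returning the best iterate or an average. For cascades in the stepsize range used by Theorem 1(b), this does not help.

**Theorem 3.** *Take $N$ and $\epsilon$ as in Theorem 1(a). Consider a cascade with $L\gamma\le c(1-\max_j\beta_j)$, where the maximum is zero if $k=0$. There is an instance on which, for every selection sequence and every $T\le cL\Delta\tau_\epsilon/\epsilon$, all points of $\operatorname{conv}\{x^0,\dots,x^T\}$ have $\|\nabla f\|^2>\epsilon$.*

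### C. Proof of Theorem 1(a)

We identify a sequence $(a_t)_{t\ge0}$ with the formal series $\sum_ta_tz^t$, so products are causal convolutions. For a scalar series, $\|\cdot\|_1$ is the sum of the absolute coefficients. Let $\Pi_s=s^{-1}\sum_{u<s}z^u$.

**Hard instance.** Write $x=(y_0,y)\in\mathbb R\times\mathbb R^N$, and let $\mathbf 1_i$ be the $i$th basis vector. Give every sample of client $i$ the loss

$$f_i(x)=\frac L2\|x\|^2+\frac\varsigma2\langle\mathbf 1_i-p,y\rangle,\qquad x^0=(\sqrt{2\Delta/L},0).\tag{4}$$

Both assumptions hold, and $f=\frac L2\|x\|^2$.

**Lemma 1.** *The server and the local parameters determine real polynomials $B,\chi$ of degree at most $r$, with $B(0)=0$, $\chi(0)=1$ and $B(1)=\chi(1)$, such that*

$$T\mathcal E_T=2L\Delta S+\frac{\varsigma^2}4\,\mathbb E\sum_{t<T}\|(K\xi)^t\|^2,\tag{5}$$

*where $K=B/\chi$, $X=(1-K)/(1-z)$ and $S=\sum_{t<T}X_t^2\ge1$.*

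*Proof.* Without local noise, the local momentum equals the local gradient. The displacement is therefore $\theta\nabla f_i(x^t)$, with $\theta=\eta\sum_{l<I}(1-\mu-\eta L)^l$. Equation (1) gives $x=x^0/(1-z)-Hg$, where

$$H=\frac z{1-z}\big(\gamma_0+z(\gamma_1,\dots,\gamma_k)(\mathrm{Id}-zA)^{-1}b\big).$$

Set $B=L\theta(1-z)\det(\mathrm{Id}-zA)H$ and $\chi=(1-z)\det(\mathrm{Id}-zA)+B$. Solving the linear recursion gives $y_0^t=y_0^0X_t$ and $Ly=-\frac\varsigma2K\xi$. Finally, $X_0=1$. ∎

**Gain at each time scale.** A small $S$ means that the server reacts quickly. We show that such a server must also transmit noise. For $F=F_0\prod_\zeta(z-\zeta)$ of degree at most $r$ and real $s\ge1$, put

$$|F|_s=|F_0|\prod_\zeta\big(|1-\zeta|+1/s\big).$$

If $s\le s'$, then $|F|_{s'}\le|F|_s\le(s'/s)^r|F|_{s'}$.

**Lemma 2.** *If $S\le cT$ and $1\le s\le T/(2r)$, then $|\chi|_s\le C\max\{1,S/s\}^r|B|_s$.*

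*Proof.* First let $s\le T/r$ be a positive integer. Since $\|(z-\zeta)\Pi_s\|_1\le|1-\zeta|+2/s$, we have $\|\chi\Pi_s^r\|_1\le2^r|\chi|_s$. The series $\chi X=(\chi-B)/(1-z)$ is a polynomial of degree below $r$. Thus $\chi X\Pi_s^r$ has degree below $rs$, and

$$\|\chi X\Pi_s^r\|_1\le2^r|\chi|_s\sum_{t<rs}|X_t|\le C|\chi|_s\sqrt{sS}.$$

Among the $r+1$ points $1-j/(rs)$, $0\le j\le r$, some $z_0$ is at distance at least $1/(2rs)$ from all zeros of $\chi$. There $|\chi(z_0)|\ge(4r+1)^{-r}|\chi|_s$ and $\Pi_s(z_0)\ge1/e$. Evaluating $\chi X\Pi_s^r$ at $z_0$ gives

$$|\chi(z_0)-B(z_0)|\le C|\chi|_s\sqrt{S/s}.$$

So $|B|_s\ge|B(z_0)|\ge c|\chi|_s$ once $s\ge C_1S$, for a suitable constant $C_1$. For general $s$, apply this at $s'=\lceil\max\{s,C_1S\}\rceil$ and use the comparison before the lemma. ∎

**Crossing scales without zeros.** Fix one client and one selection sequence. In Lemmas 3 and 4 we drop the client index. Thus $p$ is a scalar, $w_t\in\{0\}\cup[1/M,1]$, $\xi_t=w_t-p$ and $Y=K\xi$. Set $w_u=0$ outside $[0,T)$, and define

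$$\bar w_s(t)=\frac1s\sum_{|u-t|\le s}w_u .$$

Let $\Lambda\ge r$ be an integer. Constants do not depend on $\Lambda$ until we fix it. Call a zero $\zeta$ of $B$ *fast at scale $s$* if $|1-\zeta|\ge\Lambda/s$. Zeros are counted with multiplicity.

**Lemma 3.** *Let $S\le cT$, and let $\Lambda\le s\le s'\le T/(8r)$ be integers. Suppose each zero of $B$ is either fast at scale $s$ or slow, meaning $|1-\zeta|\le1/(2s')$. Then there is a polynomial $V$ with $\max_{|z|=1}|V|\le C\max\{1,S/s\}^r$ such that, for $0\le t\le T/2$,*

$$\bar w_s(t)\le C\bar w_{(r+5)s'}(t)+Cp+|(VY)_{t+2s}|+C\Lambda^{-r-1}\bar w_{3s}(t).\tag{6}$$

*Proof.* We first absorb the fast zeros into an almost nonnegative kernel. Let $\vartheta(a)=\max\{a(4-a),0\}$ and

$$\varphi_u=\frac1s\vartheta(u/s)^{r+1},\qquad \psi=\varphi\prod_{\zeta\text{ fast}}\frac{z-\zeta}{1-\zeta}.$$

For $j\le r$, the $j$th derivative of $\vartheta^{r+1}$ is continuous and bounded in absolute value by $C\vartheta^{r+1-j}$. Hence $(1-z)^j\varphi$ is supported on $[0,5s]$, and

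$$|((1-z)^j\varphi)_u|\le Cs^{-1-j}\big(\vartheta(u/s)+1/s\big)^{r+1-j}.\tag{7}$$

The product defining $\psi$ equals $1+\sum_{j=1}^ra_j(1-z)^j$ with real coefficients $|a_j|\le2^r(s/\Lambda)^j$. By (7), $s\ge\Lambda$ and Young's inequality,

$$s|\psi_u-\varphi_u|\le\tfrac12\vartheta(u/s)^{r+1}+C\Lambda^{-r-1}.$$

Thus $\|\psi\|_1\le C$. Since $\vartheta\ge3$ on $[1,3]$, we also get

$$\bar w_s(t)\le(\psi w)_{t+2s}+C\Lambda^{-r-1}\bar w_{3s}(t).\tag{8}$$

For the slow zeros, put $D_\zeta=1-\Pi_{s'}(z/\zeta)$ and $D=\prod_{\zeta\text{ slow}}D_\zeta$. Each $D_\zeta$ vanishes at $\zeta$, so $B$ divides $\psi D$. Define $V=\psi D\chi/B$. Then

$$\psi\xi=VY+\psi(1-D)\xi .$$

A slow zero satisfies $|\zeta|^{-u}\le2$ for $0\le u\le s'$. Therefore $\psi(1-D)$ has degree at most $(r+5)s'$ and coefficients of size at most $C/s'$. Together with (8), this gives (6).

It remains to bound $V$. Let $|z|=1$ and $\omega=|1-z|$, and define $\sigma\in[s,s']$ by $1/\sigma=\min\{\omega+1/s',1/s\}$. We use three estimates.

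- Equation (7) with $j=0$ and $j=r$ gives $|\varphi(z)|\le C(1+s\omega)^{-r}$.
- Comparing factors gives $|\chi(z)|\le(1+s\omega)^r|\chi|_\sigma$.
- For slow $\zeta$, $|D_\zeta(z)|\le\min\{3,s'|z-\zeta|\}$, so $|D_\zeta(z)/(z-\zeta)|\le12/(\omega+1/s')$.

With $B_0$ the leading coefficient of $B$, these yield

$$|V(z)|\le\frac{C|\chi|_\sigma}{|B_0|\prod_{\text{fast}}|1-\zeta|\prod_{\text{slow}}(\omega+1/s')}\le\frac{C|\chi|_\sigma}{|B|_\sigma}.$$

Lemma 2 completes the proof. ∎

**Noise from one client.** Since $B$ has at most $r$ zeros, boundedly many applications of (6) lead from a short window to the whole horizon.

**Lemma 4.** *If $Mp\le c$ and $S\le cp^2T$, then every selection sequence satisfies*

$$\frac1T\sum_{t<T}Y_t^2\ge cp^2\max\{1,MpS\}^{-2r}.$$

*Proof.* We may assume $\sum_{t<T}|Y_t|\le pT/8$, since otherwise Cauchy–Schwarz gives the claim. Now $\xi-Y=(1-z)X\xi$, and $|(X\xi)_t|\le\sqrt{ST}\le pT/8$ for $t<T$. So the partial sums of $\xi$ are at most $pT/4$ in absolute value, which gives

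$$\sum_{u<T}w_u\le2pT,\qquad\sum_{u\le T/2}w_u\ge pT/4.\tag{9}$$

Let $\bar s=\lfloor T/(8r)\rfloor$, and start from any integer $s_0\in[\Lambda,\bar s]$. Given $s_j\le\bar s$, let $\sigma_j$ be the least value of $1/|1-\zeta|$ over the zeros that are not fast at scale $s_j$. We allow $\sigma_j=\infty$. Put

$$s_j'=\min\{\bar s,\max\{s_j,\lfloor\sigma_j/2\rfloor\}\},\qquad s_{j+1}=6\Lambda s_j'.$$

If $s_j'>s_j$, Lemma 3 applies to $(s_j,s_j')$ and supplies $V_j$. If $s_j'=s_j$, (6) holds trivially with $V_j=0$. In both cases, the first term on the right of (6) is at most $C\Lambda\bar w_{s_{j+1}}(t)$.

Whenever $s_j'<\bar s$, we have $s_{j+1}\ge\Lambda\sigma_j$, so another zero becomes fast. Hence $s_{j+1}>\bar s$ for some $j\le r$. We stop there, and (9) gives $\bar w_{s_{j+1}}\le Cp$. Chaining the inequalities yields

$$\bar w_{s_0}(t)\le C\Lambda^{r+1}p+C\Lambda^r\sum_j|(V_jY)_{t+2s_j}|+\frac C\Lambda\sum_j\bar w_{3s_j}(t).\tag{10}$$

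By (9), $\sum_t\bar w_s(t)\le6pT$ for every $s$. Fix $\Lambda$, depending only on $k$, so that the last term of (10) sums over $t$ to at most $pT/16$.

Write the first term of (10) as $C_2p$, and choose $s_0=\lfloor1/(2C_2Mp)\rfloor$. The hypotheses and $S\ge1$ ensure $\Lambda\le s_0\le\bar s$. Now $\bar w_{s_0}(t)$ is either zero or at least $1/(Ms_0)\ge2C_2p$. So $\frac12\bar w_{s_0}(t)$ is bounded by the last two terms of (10).

By (9), $\sum_{0\le t\le T/2}\bar w_{s_0}(t)\ge pT/4$. Summing over $t$, and applying Cauchy–Schwarz and Parseval's identity to $Y$ truncated at $T$, gives

$$\frac{pT}{16}\le C\max\{1,S/s_0\}^r\Big(T\sum_{t<T}Y_t^2\Big)^{1/2}.\qquad∎$$

**Completing the proof.** Suppose $\mathcal E_T\le\epsilon$. By (5), $S\le\epsilon T/(2L\Delta)\le cp_1^2T$. Call client $i$ *light* if $q_i\le2M/N$. At least half of the clients are light, and they contribute at least half of $\Phi$. Lemma 4 applies to each of them, so

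$$\epsilon\ge c\varsigma^2\sum_{i\text{ light}}p_i^2\max\{1,q_iS\}^{-2r}\ge c\varsigma^2\Phi\max\{S,1/q_1\}^{-2r}.\tag{11}$$

Since $\Phi q_1^{2r}\ge p_1^2$, the assumption on $\epsilon$ excludes $S\le1/q_1$. Hence $S\ge c\tau_\epsilon$, and $T\ge2L\Delta S/\epsilon$ gives the claim. ∎

### D. Proofs of the Extensions

*Proof of Theorem 2.* Let $t_0$ be the first $t$ with $X_t\le1/2$. If $t_0>T/2$, then (5) gives $\mathcal E_T\ge L\Delta/4$. Otherwise $S\ge t_0/4$ and $\sum_{j=1}^{t_0}K_j\ge1/2$.

(a) The vectors $\xi^t$ are martingale differences. Some client is absent from each round, so $\|\xi^t\|\ge p_1$. For $t\ge t_0$, it follows that

$$\mathbb E\|(K\xi)^t\|^2\ge p_1^2\sum_{j\le t_0}K_j^2\ge\frac{p_1^2}{4t_0}.$$

Thus $\mathcal E_T\ge L\Delta t_0/(2T)+\varsigma^2p_1^2/(32t_0)$, and the AM–GM inequality finishes the proof.

(b) Let $n=N/M$, and set $K_j=0$ for $j<0$. Swapping the first two rounds of each pass according to independent fair coins preserves the law of the schedule. The variance due to these coins gives

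$$\mathbb E\|(K\xi)^t\|^2\ge\frac1{2M}\sum_{b\ge0}(K_{t-bn}-K_{t-bn-1})^2.$$

Each $j\in[1,t_0]$ occurs as $t-bn$ for at least $T/(2n)$ values of $t<T$. Some such $j$ has $K_j\ge1/(2t_0)$, so $\sum_{j=1}^{t_0}(K_j-K_{j-1})^2\ge1/(4t_0^3)$. Hence $\mathcal E_T\ge L\Delta t_0/(2T)+\varsigma^2/(64Nt_0^3)$. Now use $a+b\ge a^{3/4}b^{1/4}$. ∎

**Remark:** The instance also locates an error in [1]. Start (4) at its minimizer, with $\mu=1/I$ and $L\eta\le\mu/158$. At $t=0$, the left side of [1, Lemma 6] stays bounded away from zero as $I$ grows, while the right side is $\mathcal O(1/I)$.

*Proof of Theorem 3.* Put $\alpha=L\gamma/2$ and $h=\prod_j\frac{1-\beta_j}{1-\beta_jz}$. Let $c_0$ be a small constant, fixed below.

Suppose first that $1/\alpha\ge c_0\tau_\epsilon$. Give all clients the scalar Huber loss with curvature $L$ and limiting slope $2\sqrt\epsilon$, and start at $\Delta/(2\sqrt\epsilon)$. Each round moves the model by at most $2\gamma\sqrt\epsilon$. For $T\le\Delta/(8\gamma\epsilon)$, all iterates stay where the slope is $2\sqrt\epsilon$, which proves the claim.

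Suppose now that $1/\alpha<c_0\tau_\epsilon$. We turn oscillation into bias. Replace the quadratic term in (4) by

$$f(x)=\frac L4\|x\|^2+\frac L8\Psi(x),\qquad\Psi(x)=y_0\|x\|,$$

and start at $(-\sqrt{\Delta/L},0)$. The gradient of $\Psi$ is 3-Lipschitz, $\|\nabla\Psi\|\le2\|x\|$, and $\partial_0\Psi\ge\|x\|$. So this is an instance, $\|\nabla f\|\ge L|y_0|/4$, and $|\partial_if|\le L|y_i|$ for $i\ge1$.

With $X=1/(1-z+\alpha zh)$ and $K=\alpha zhX$, the iterates satisfy

$$-y_0^t=\sqrt{\Delta/L}\,X_t+\frac14\sum_{j\le t}K_j\,\partial_0\Psi(x^{t-j}).$$

We have $X_{t+1}=X_t-\alpha(hX)_t$. The stepsize condition ensures that the series $h$ converges at $1/(1-2\alpha)$ to at most 2. By induction, $0<(1-2\alpha)X_t\le X_{t+1}\le X_t$, and so $K\ge0$.

Let $t_1=\lceil1/\alpha\rceil$. The probability distribution $h$ has mean at most $t_1/2$. Hence $X_t\ge c$ for $t\le2t_1$, and $K_j\ge c\alpha$ for $t_1<j\le2t_1$. For every $t$, we conclude that either $-y_0^t\ge c\sqrt{\Delta/L}$, or

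$$-y_0^t\ge\frac c{t_1}\sum_{u\in W}\|y^u\|\quad\text{for a window }W\text{ of }t_1\text{ consecutive rounds}.\tag{12}$$

Fix a light client $i$, and let $s=\lfloor\min\{1/q_i,1/\alpha\}/(4r)\rfloor\ge1$. We claim that $\sum|\Pi_s^r\xi_i|\ge rsp_i$ over any $3rs$ consecutive rounds. If $i$ is absent from the first $2rs$ of them, the last $rs$ terms of $\Pi_s^r\xi_i$ equal $-p_i$. Otherwise $\sum\Pi_s^rw_i\ge1/M\ge4rsp_i$, and the claim again follows.

The update rule gives

$$\tfrac\varsigma2z\Pi_s^r\xi_i=-\gamma^{-1}(1-z)h^{-1}\Pi_s^r\,y_i-z\Pi_s^r\,\partial_if .$$

Both kernels on the right have degree at most $rs$. The first has $\ell_1$ norm at most

$$\frac2{\gamma s}\prod_j\Big(1+\frac2{s(1-\beta_j)}\Big)\le CL(s\alpha)^{-r}.$$

So $|y_i|$ has average at least $c(\varsigma/L)p_i(s\alpha)^r$ on any $4rs$ consecutive rounds, and hence on $W$.

Apply Minkowski's inequality in (12), and sum over the light clients as in (11). For all $t$, we obtain $y_0^t<0$ and

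$$L^2(y_0^t)^2\ge c\min\big\{L\Delta,\ \varsigma^2\Phi\max\{1/\alpha,1/q_1\}^{-2r}\big\}>16\epsilon,$$

provided $c_0$ is small. This bound passes to convex combinations. ∎

## IV. Feedback Client Selection Scheme

We now construct a rule that meets the lower bound. Its random error is a sum of short, mean-zero pieces, each divisible by $(1-z)^r$. Throughout this section we assume the hypotheses of Theorem 1(b).

### A. Separating Weight Scales

A *slot* is one draw in one round. A *lane* of density $\delta$ has one slot every $1/\delta$ rounds. Lanes let heavy and light clients be scheduled on different time scales.

Let $J\ge0$ be the least integer with $2^{-J}\le q_1$. Cut $[0,M)$ into

$$[0,2^{-J}),\ [2^{-J},2^{1-J}),\ \dots,\ [\tfrac12,1),\ [1,2),\ \dots,\ [M-1,M).$$

Number these intervals $\ell=0,1,\dots$, with left endpoints $a_\ell$ and lengths $\delta_\ell$. Each becomes a lane of density $\delta_\ell$.

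The first $J+1$ lanes share the first draw of each round. They use the residue classes $0\bmod2^J$ and $2^{j-1}\bmod2^j$ for $j=J,\dots,1$, all shifted by one uniformly random residue modulo $2^J$. Every other lane owns one draw.

**Lemma 5.** *There are shares $q_{i\ell}\ge0$ with $\sum_iq_{i\ell}=\delta_\ell$ and $\sum_\ell q_{i\ell}=q_i$, and numbers $\nu_\ell\ge q_1/32$, such that every positive $q_{i\ell}$ is at least $\nu_\ell$ and*

$$\sum_\ell\delta_\ell\nu_\ell^{1-2r}+\Big(\sum_{\ell\le J}\delta_\ell^{-k}\Big)^2\le CM^2\Phi.\tag{13}$$

*Proof.* Lay client intervals of lengths $q_1\le\dots\le q_N$ along $[0,M)$. Let $q(a)$ be the length of the one containing $a$. Put $\lambda_\ell=\min\{\delta_\ell,q(a_\ell)\}$, $\lambda_{-1}=\lambda_0$ and $\nu_\ell=\lambda_{\ell-1}/16$. The numbers $\lambda_\ell$ are nondecreasing and exceed $q_1/2$.

Initially, let $q_{i\ell}$ be the length of the intersection of client $i$ with lane $\ell$. For $\ell\ge1$, consider the zone of radius $\lambda_{\ell-1}/4$ around $a_\ell$. These zones are disjoint, and each contains at most one client boundary. If that boundary is within $\lambda_{\ell-1}/8$ of $a_\ell$, divide each client's mass in the zone equally between the two adjacent lanes. This preserves all totals and gives both clients at least $\lambda_{\ell-1}/16$ in both lanes.

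Any other positive share in lane $\ell$ is a whole client, a whole lane, or an interval longer than $\lambda_{\ell-1}/8$. This proves the lower bound on the shares.

For $k\ge1$, we have $\sum_{\ell\le J}\delta_\ell^{-k}\le Cq_1^{-k}$. For $k=0$, this sum is $J+1\le\sqrt N+2$. Either way, the second term of (13) is at most $CM^2\Phi$.

Since $\delta_\ell\le2\delta_{\ell-1}$ and $q(\cdot)$ is nondecreasing, the first term is at most

$$C\sum_\ell\delta_\ell^{-2k}+C\sum_\ell\delta_\ell q(a_\ell)^{1-2r}\le C(M+M^2\Phi)+C\int_0^Mq(a)^{1-2r}\,da .$$

The integral equals $M^2\Phi$, and Jensen's inequality gives $M\le N\le M^2\Phi$. ∎

### B. Feedback Selection Design

Each lane is divided into *epochs* of $P$ consecutive slots. The error of epoch $b$ is cancelled in epochs $b+R,\dots,b+rR$.

**Lemma 6.** *There is an integer $R$, depending only on $k$, with the following property. For all integers $0\le u<P$, there are numbers $\kappa_j(u)$ with $|\kappa_j(u)-(-1)^{j-1}\binom rj|\le1/(16r)$ such that $(1-z)^r$ divides*

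$$F_u(z)=z^u-\sum_{j=1}^r\kappa_j(u)z^{jRP}\Pi_P(z).$$

*Proof.* On polynomials of degree below $r$, define $\mathcal AG(a)=\frac1P\sum_{u'<P}G(a+u'/(RP))$. As $R\to\infty$, this operator tends to the identity, uniformly in $P$. Let $l_j$ be the Lagrange basis for the nodes $1,\dots,r$, and set $\kappa_j(u)=(\mathcal A^{-1}l_j)(u/(RP))$. These numbers tend uniformly to $l_j(0)=(-1)^{j-1}\binom rj$.

The identity $G=\sum_j(\mathcal AG)(j)\,\mathcal A^{-1}l_j$ shows that the coefficients of $F_u$ annihilate all polynomials of degree below $r$. This is the stated divisibility. ∎

**Algorithm 1: Feedback Client Selection**

**Input:** weights $p$, number of draws $M$, number of buffers $k$.

Build the lanes and shares above. In lane $\ell$, put $\pi_i=q_{i\ell}/\delta_\ell$ and $P=\lceil2^{r+2}\delta_\ell/\nu_\ell\rceil$. At the start of each of its epochs $b=0,1,\dots$, do the following with fresh randomness.

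1. Set the quotas $\rho^b=P\pi-\sum_{j=1}^r\sum_{u<P}\kappa_j(u)e^{b-jR,u}$, where errors of negative epochs are zero.
2. Round $\rho^b$ to an integer vector $m^b$. While two entries are fractional, move a mean-zero amount between them so that one becomes an integer and neither crosses an integer.
3. Fill the $P$ slots with $m_i^b$ copies of each client $i$, in uniformly random order.
4. If client $i$ occupies slot $u$, record $e^{b,u}=\mathbf 1_i-\rho^b/P$.

**Lemma 7.** *The quotas are nonnegative and sum to $P$. Given the earlier epochs, $e^{b,u}$ has mean zero. Moreover, for scalars $\phi_u$ and vectors $\|Z_i\|\le\varsigma$ fixed before epoch $b$,*

$$\mathbb E\Big\|\sum_u\phi_u\sum_ie_i^{b,u}Z_i\Big\|^2\le6P\varsigma^2\max_u\phi_u^2.\tag{14}$$

*Proof.* Error vectors have zero sum, so the quotas sum to $P$. Clients with $\pi_i=0$ keep quota zero. For the others, $P\pi_i\ge2^{r+2}$, and we show by induction that $|\rho_i^b-P\pi_i|\le P\pi_i/2$.

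Each earlier epoch has $|\sum_ue_i^{\cdot,u}|=|m_i-\rho_i|\le1$ and $\sum_u|e_i^{\cdot,u}|\le m_i+\rho_i\le4P\pi_i$. By Lemma 6, the correction in Step 1 is at most $2^r+P\pi_i/4\le P\pi_i/2$. This completes the induction.

Steps 2 and 3 are unbiased, so the errors have mean zero. Given $m^b$, the shuffle contributes variance at most $\frac P{P-1}\varsigma^2\sum_u\phi_u^2$ to (14). The conditional mean is $P^{-1}(\sum_u\phi_u)\sum_i(m_i^b-\rho_i^b)Z_i$. The last sum is a martingale with at most $P$ increments, each of norm at most $2\varsigma$. Adding the two contributions gives (14). ∎

Let $\hat w^t$ be the average of the distributions $\pi$ of the $M$ lanes active in round $t$. For an epoch $E$ of lane $\ell$ that starts in round $t_E$, define its *packet*

$$\xi^E=\frac{z^{t_E}}M\sum_{u<P}e^{E,u}F_u(z^{1/\delta_\ell}).$$

Steps 1 and 4 give

$$w^t=\hat w^t+\sum_E\xi^{E,t}.\tag{15}$$

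The random shift gives $\mathbb E\hat w^t=p$, so Algorithm 1 is unbiased. A packet of lane $\ell$ lasts at most $Q_\ell=(rR+1)P/\delta_\ell\le C/\nu_\ell\le\tau$ rounds. In every round, $\sum_E\|\xi^{E,t}\|_1\le C$.

### C. Proof of Theorem 1(b)

**Virtual iterates.** Let $h=\big(\frac{1/\tau}{1-(1-1/\tau)z}\big)^r$ and $v=hg$. Thus $v$ is the output of one extra, virtual buffer. The sequence $h$ is a probability distribution with mean at most $r\tau$, and $\|(1-z)^jh\|_1\le(2/\tau)^j$ for $j\le r$.

Since $u_k^t=\tau v^t-(\tau-1)v^{t-1}$, the points

$$\bar x^t=x^t+\gamma(\tau-1)v^{t-1}\quad\text{satisfy}\quad\bar x^{t+1}=\bar x^t-\gamma v^t.\tag{16}$$

Set $x^t=x^0$ and $v^t=0$ for $t<0$. Write $\|a\|_*^2=\mathbb E\sum_{t<T}\|a^t\|^2$. Summing the smoothness inequality along $\bar x^t$, with $L\gamma\le1/2$, gives

$$\|\nabla f(\bar x)\|_*^2+\tfrac12\|v\|_*^2\le2\Delta/\gamma+\|v-\nabla f(\bar x)\|_*^2.\tag{17}$$

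We split $v$ according to (15).

**Packets.** In packet $E$, replace each $\nabla f_i(x^t)$ by $\nabla f_i(\bar x^{t_E})$. By (16) and $t-t_E\le\tau$, doing so for all packets changes $v$ by at most $CL\gamma\tau\|v\|_*$ in the norm $\|\cdot\|_*$.

Let $n^E=\sum_i\xi_i^E\nabla f_i(\bar x^{t_E})$. Order the epochs by starting round. Then the sequences $hn^E$ are martingale differences, and so they are orthogonal in $\|\cdot\|_*$.

The polynomial $F_u(z^{1/\delta_\ell})/(1-z)^r$ has at most $Q_\ell$ coefficients, each of size at most $CQ_\ell^{r-1}$. Apply (14) with $Z_i=(\nabla f_i-\nabla f)(\bar x^{t_E})$ to get

$$\|hn^E\|_*^2\le C\tau^{-2r}Q_\ell^{2r-1}P\varsigma^2/M^2 .$$

At most $2T\delta_\ell/P$ epochs of lane $\ell$ start before round $T$. By (13),

$$\Big\|\sum_Ehn^E\Big\|_*^2\le CT\varsigma^2\Phi\tau^{-2r}.$$

**Periodic part.** Let $h_{>t}=\sum_{j>t}h_j$. The part of $v^t$ due to $\hat w$ differs from $\nabla f(\bar x^t)$ by at most

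$$L\sum_{j\ge0}h_j\|x^{t-j}-\bar x^t\|+h_{>t}\|\nabla f(x^0)\|+\varsigma\Big\|\sum_{j\le t}h_j(\hat w^{t-j}-p)\Big\|_1.\tag{18}$$

By (16), the first term has $\|\cdot\|_*$ norm at most $CL\gamma\tau\|v\|_*$. The second has squared norm at most $2r\tau L\Delta$, because $\sum_th_{>t}\le r\tau$ and $\|\nabla f(x^0)\|^2\le2L\Delta$.

For the third term, let $o_\ell^t$ be the indicator that lane $\ell$ is active in round $t$, minus $\delta_\ell$. Extend it periodically to all integers $t$. Writing $\pi^\ell$ for the distribution of lane $\ell$, we have $\hat w^t-p=M^{-1}\sum_{\ell\le J}o_\ell^t\pi^\ell$.

Every interval sum of $o_\ell$ is at most 1 in absolute value. Taking mean-zero periodic partial sums $r$ times shows that $o_\ell$ is the $r$th difference of a sequence bounded by $\delta_\ell^{-k}$. Therefore

$$\Big|\sum_{j\ge0}h_jo_\ell^{t-j}\Big|\le(2/\tau)^r\delta_\ell^{-k}.$$

The terms with $j>t$ contribute at most $h_{>t}$. By summation by parts, they also contribute at most $2/\tau$. The squares of these contributions thus sum over $t$ to at most $2r$. By (13), the third term of (18) has squared norm at most

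$$CT\varsigma^2\Phi\tau^{-2r}+C\varsigma^2(J+1)^2/M^2 .$$

**Combining the bounds.** We have shown that

$$\|v-\nabla f(\bar x)\|_*^2\le C\Big((L\gamma\tau)^2\|v\|_*^2+L\Delta\tau+\frac{T\varsigma^2\Phi}{\tau^{2r}}+\frac{\varsigma^2(J+1)^2}{M^2}\Big).$$

Choose the constant in $\gamma=c/(L\tau)$ so that the first term is at most $\frac14\|v\|_*^2$. Then (17) bounds both $\|\nabla f(\bar x)\|_*^2$ and $\|v\|_*^2$ by $T$ times the right side of (3). Finally, (16) gives $\|\nabla f(x)\|_*\le\|\nabla f(\bar x)\|_*+L\gamma\tau\|v\|_*$. ∎

## V. Related Work

**Momentum with structured sampling.** The closest earlier result is by Shaw and Whalley [7]. For strongly convex objectives, they show that heavy-ball momentum combined with a symmetric data order reduces the bias to a higher order in the stepsize. They thus already identify a joint benefit of momentum and ordering. The non-convex analyses [2], [3] obtain $T^{-2/3}$, under assumptions weaker than Assumption 2. Zaccone et al. [8] use two quadratic clients to show that classical momentum remains sensitive to heterogeneity under cyclic participation. Our instance (4) has the same additive form. These works study particular orders, whereas Theorem 1 optimizes over all selection rules and all servers (1).

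**Lower bounds over orders.** Rajput et al. [9] and Cha et al. [10] prove lower bounds for SGD without momentum under arbitrary permutations. Theorem 1(a) allows momentum and does not require selection to proceed in passes. Treating an optimizer as a linear system follows [11], [12].

**Client selection and noise shaping.** Cutting sorted weights into consecutive intervals comes from clustered sampling [13] and also appears in [1]. Step 2 of Algorithm 1 is the pivotal method [14]. Keeping the first partial sums of the selection error bounded is the chairman assignment problem [15]. Cancelling higher moments by feedback is the idea of sigma-delta modulation [16], and widely spaced feedback is due to Güntürk [17]. Algorithm 1 adapts these ideas to many clients sharing a fixed number of draws, while preserving unbiasedness and the variance bound (14).

## VI. Conclusion

For constant-coefficient linear servers, sufficiently sparse participation and high accuracy, we determined the round complexity of jointly designed momentum and client selection. With fresh sampling, the FedMoS server cannot beat $T^{-1/2}$. With feedback selection it attains $T^{-4/5}$, and no selection rule improves this time-averaged rate.

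Two questions remain open here. We have not optimized how the constants depend on $k$. We have also proved the lower bound for selected or averaged outputs only for small-stepsize cascades, and do not know whether it holds for all servers (1).
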